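# Provably Identifying a Recurrent Network from a Single Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albertini and Sontag proved in 1993 that the input-output behavior of a generic recurrent neural network determines its weights. We give an efficient, noise-tolerant algorithm for finding them. The network is
$$h_t=\sigma(Wh_{t-1}+Vx_t),\qquad y_t=c^\top h_t .$$
The learner chooses the inputs $x_t$ and sees only a noisy copy of the scalar $y_t$. Every neuron has its own unknown nonlinear activation. We assume that no two rows of $V$ are nearly parallel, which allows any number of neurons even with two inputs.

For sigmoidal activations we recover the weights and activations in polynomial time from one trajectory, provided each neuron reaches the output along a path of non-negligible gain. No stability assumption is needed. For arbitrary Lipschitz activations, given resets, the time is polynomial when all neurons are within a constant distance of the output. The algorithm uses the Fourier separation of features in superposition to measure the hidden state.

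## 1 Introduction

Identifying a dynamical system from its inputs and outputs is a basic task in control, neuroscience and model extraction. For linear systems it is well understood. The Ho–Kalman algorithm [HK66] reconstructs a system whose state is never seen, and modern analyses give polynomial guarantees under noise [OO19, BLMY23].

The simplest nonlinear counterpart is the recurrent neural network, which applies a nonlinearity to each coordinate of the state. Here the uniqueness theory is classical. For a known activation such as $\tanh$, the input-output map generically determines the weights up to permutations and signs [AS93a, AS93b]. The algorithmic theory is much less complete. The finite-sample guarantees of [Oym19, FRS20, KNJN21, MJR22] assume that the whole state is observed, which turns identification into regression. When the state is hidden, the output after $t$ steps is a neural network of depth $t$.

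> **Question.** Can a recurrent network be identified in polynomial time from noisy outputs alone, even with far more neurons than inputs and outputs?

Our approach comes from a static problem. Liu [Liu25] showed how to extract the features from a superposition $\sum_j\sigma_j(v_j^\top x)$ with arbitrary response functions and pairwise separated directions. Under a wide Gaussian window, each feature occupies its own thin tube in Fourier space. The output of a recurrent network is such a superposition in the most recent input, and the earlier inputs only translate the features. Measuring these translations reveals the hidden state.

**Main Result.** We answer the question positively when the input vectors of the neurons are pairwise separated in angle. The activations are unknown and may all differ, and $W$ needs no rank or stability condition.

1. For arbitrary nonlinear Lipschitz activations, we recover the network in polynomial time when every neuron is within a constant number of connections of the output (Theorem 2.2).
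2. For sigmoidal activations the distance may be arbitrary, as long as the gain along some path stays inverse polynomial (Theorem 2.3). One trajectory suffices, with unknown biases and initial state (Corollary 2.4).

For example, a $\tanh$ network with two inputs can be reconstructed by recording a single neuron. With one input, noise-tolerant recovery is impossible in general (Proposition 2.6).

Our inputs are adaptive and polynomially large, and we have not optimized the exponents. We do not treat process noise or gated cells.

**Note on Identifiability.** In the noiseless limit we obtain all the symmetries of these networks (Corollary 2.5). For non-parallel input vectors, this extends the theorem of Albertini and Sontag to unknown Lipschitz activations, including ReLU and periodic ones.

> **Takeaway.** If nonlinear neurons listen to different input directions, one scalar output can reveal the recurrent input to each of them.

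**High Level Approach.** A Fourier filter removes all neurons but one from the output. We then shift the last input until it cancels the effect of the past on that neuron. The size of the shift is the neuron's recurrent input. This quantity is itself a superposition in the previous input, so the construction can be repeated.

### 1.1 Related Work

**Identifiability and observability.** Albertini and Sontag [AS93a, AS93b, AS94] work with exact data, a known activation, and input vectors that are distinct up to sign. Proposition 2.6 shows that distinctness is too weak once there is noise. Saturating neurons with large inputs, as we do in Section 5.3, is a familiar device in this literature [SS97].

**Learning recurrent networks.** Koplon and Sontag [KS97] give a reconstruction procedure for complex exponential activations. Sedghi and Anandkumar [SA16] use tensor methods for polynomial activations under rank conditions. Allen-Zhu and Li [AL19] prove prediction guarantees for overparameterized recurrent networks on a class of smooth targets. We know of no earlier polynomial-time, noise-tolerant guarantee for recovering a $\tanh$ network with more neurons than inputs from a scalar output.

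**Query learning and model extraction.** There are provable algorithms for one hidden ReLU layer [CKM21], for two when the first is no wider than the input [DG23], for single-head attention [BSHK26], and for certain polynomial networks of non-increasing width [TCDF26]. Cryptanalytic attacks use accurate outputs and known activations, for feedforward networks [ADFM26] and recurrent ReLU networks [W+26]. Some assumption on $V$ is unavoidable. A feedforward network is a recurrent one whose deeper neurons receive no input, and such networks are cryptographically hard to learn with queries [CGKM22].

**Fourier separation of ridge functions.** Eldan and Shamir [ES16] used the concentration of ridge functions along lines in Fourier space for lower bounds, and Liu [Liu25] made it algorithmic. In Section 4, the Gaussian window, the random separating plane and the heavy frequency band are adapted from [Liu25]. We prove the versions we need. Addressing the parts of a system by frequency is also the principle of magnetic resonance imaging [Lau73].

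## 2 Preliminaries

### 2.1 Recurrent Networks

A network has $n$ neurons and inputs in $\mathbb R^d$, where $d\ge2$. Neuron $j$ has an activation $\sigma_j:\mathbb R\to\mathbb R$ and an input vector $v_j$, the $j$th row of $V$. The initial state is $h_0=0$.

We give the output the index $0$ and set $W_{0j}=c_j$. Let $\overline W$ be $W$ with this row added. We regard $W_{kj}$ as the weight of an edge from $j$ to $k$.

A *word* is a sequence $X=(x_1,\dots,x_t)$. We write $Xx$ for its extension by $x$, and $\emptyset$ for the empty word. For $0\le k\le n$, the *drive* of $k$ is $z_k(X)=\sum_jW_{kj}h_{t,j}$. Thus $z_0$ is the output, $z_k(\emptyset)=0$, and
$$z_k(Xx)=\sum_{j=1}^nW_{kj}\,\sigma_j\big(v_j^\top x+z_j(X)\big).\tag{1}$$

By rescaling the argument and the value of $\sigma_j$, we normalize so that $\|v_j\|=1$ and $\max_{0\le k\le n}|W_{kj}|=1$. A *relabeling* permutes the neurons and applies any of the following sign changes:

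- negate $v_j$, row $j$ of $W$, and the argument of $\sigma_j$;
- negate column $j$ of $\overline W$ and the value of $\sigma_j$.

There is one more symmetry. For $a\in\mathbb R^n$ let
$$D(a)=\overline W\operatorname{diag}(a)\,[\,V\;\;W\,].$$
Every vector of pre-activations lies in the range of $[\,V\;W\,]$. So if $D(a)=0$, replacing each $\sigma_j(s)$ by $\sigma_j(s)+a_js$ changes no drive, by induction on (1).

### 2.2 Learning Setup

A query is a word $X$. The answer is $z_0(X)$ with adversarial error at most $\varepsilon$. Fix $L,R\ge1$ and $\gamma,\delta\in(0,1)$.

**Assumption 1.** The following hold.

- Each $\sigma_j$ is $L$-Lipschitz and $\sigma_j(0)=0$.
- Each $\sigma_j$ has uniform distance at least $\gamma$ on $[-R,R]$ from every affine function.
- For $i\ne j$, we have $\sin\angle(v_i,v_j)\ge\gamma$.

The condition $\sigma_j(0)=0$ says that queries start at rest. We also need each neuron to influence the output, in one of two senses. All paths are simple.

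**Assumption 2 (Depth $r$).** Every neuron has a path to $0$ with at most $r$ edges, each of weight at least $\gamma$ in absolute value. Here $r\le n$.

**Assumption 3 (Sigmoidal).** Each $\sigma_j$ is monotone, $|\sigma_j|\le L$, and $|\sigma_j'(s)|\le Le^{-\gamma(|s|-R)}$ almost everywhere. Let $\mu_j$ be a lower bound for $|\sigma_j'|$ on some interval of length $\gamma$ in $[-R,R]$. Call $|W_{kj}|\mu_j$ the *gain* of the edge from $j$ to $k$. Every neuron has a path to $0$ on which each run of consecutive edges has product of gains at least $\gamma$.

*Remark.* For a $\tanh$ network with unit input vectors, we may take the gain to be the absolute value of the original weight times $\operatorname{sech}^2(\gamma/2)$. An inverse polynomial $\gamma$ therefore allows paths of logarithmic length with constant weights, and paths of any length with weights at least $1$.

**Definition 2.1.** A network $(\widetilde V,\widetilde W,\tilde c,\tilde\sigma)$ with $n$ neurons and $L$-Lipschitz activations vanishing at $0$ *$\delta$-recovers* the target if, after relabeling the target:

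- all weights agree to within $\delta$;
- for some $a\in\mathbb R^n$, we have $|\sigma_j(s)-\tilde\sigma_j(s)-a_js|\le\delta$ for all $j$ and $|s|\le R$, and every entry of $D(a)$ has absolute value at most $\delta$.

Since $D(a)$ contains the block $W\operatorname{diag}(a)W$, the slopes $a_j$ are small whenever $W$ is well conditioned.

### 2.3 Main Results

Let $N$ be a known upper bound on $n+d+L+R+1/\gamma+1/\delta$. We take $N$ larger than a suitable absolute constant. Below, $C$ is an absolute constant.

**Theorem 2.2.** Suppose Assumptions 1 and 2 hold and $\varepsilon\le N^{-Cr}$. There is an algorithm that $\delta$-recovers the network with probability at least $0.99$. It runs in time $N^{O(r^2)}$ and queries words of length at most $r+2$.

**Theorem 2.3.** Suppose Assumptions 1 and 3 hold and $\varepsilon\le N^{-C}$. There is an algorithm that runs in time $N^{O(1)}$ and, with probability at least $0.99$, $\delta$-recovers the network with $a=0$.

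Call a network *contractive* if $u\mapsto W\sigma(u)$ is $(1-\gamma)$-Lipschitz in some norm with $\|u\|_\infty\le\|u\|_*\le\|u\|_\infty/\gamma$. To *center* a network at an equilibrium for a constant input is to subtract the equilibrium values from its inputs, states and outputs. This does not change the weights.

**Corollary 2.4.** Weaken $\sigma_j(0)=0$ to $|\sigma_j(0)|\le L$. Suppose the network starts in an unknown state with $\|h_0\|_\infty\le L$ and is never reset. Suppose also that each output carries additional independent mean-zero noise of variance at most $L$. Then the following hold for the network centered at an equilibrium, with success probability $0.9$.

1. Theorem 2.3 remains true.
2. Theorem 2.2 remains true for contractive networks, apart from the bound on word length. Moreover, the learned and centered networks have outputs within $\delta$ on words of every length whose inputs have norm at most $R$.

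**Corollary 2.5.** Consider normalized networks with non-affine Lipschitz activations vanishing at $0$, pairwise non-parallel input vectors, and a path of nonzero weights from every neuron to the output. Two such networks have the same input-output map if and only if, after relabeling, their weights agree and their activations differ by $s\mapsto a_js$ with $D(a)=0$.

**Proposition 2.6.**

1. For every even $m$ there are two $\tanh$ networks with one input and $m+1$ neurons whose outputs always agree to within $2^{1-m}$, although one output weight differs by $1$. They share input weights spaced $1/(4m)$ apart in $[1,2]$, and all output weights lie in $[1/2,3/2]$.
2. The noise bound in Theorem 2.2 is optimal up to the constant $C$.

## 3 Technical Overview

### 3.1 High Level Idea

Fix a prefix $X$. By (1), $x\mapsto z_0(Xx)$ is a sum of ridge functions. Its Fourier transform lies on the lines $\mathbb Rv_j$, and these lines do not depend on $X$. One Gaussian filter, tuned to a point on the $j$th line, therefore isolates neuron $j$ for every prefix. Centered at $p$, it returns
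$$\Psi\big(v_j^\top p+z_j(X)\big)$$
for a fixed smooth function $\Psi$. Because $\sigma_j$ is nonlinear, some frequency makes $\Psi'(0)$ non-negligible.

The gradient in $p$ gives $v_j$. To find $z_j(X)$, we move $p$ along $-v_j$ until the filter returns $\Psi(0)$. This does not require knowing $\Psi$. The solution is only locally unique, so we follow it as the prefix is scaled from zero to $X$.

### 3.2 Reaching Hidden Neurons

Once we can measure $z_j$, it serves as a new output, because (1) has the same form for every $k$. Nesting the filters reaches all neurons and multiplies the error by a polynomial at each level.

For sigmoids we avoid this loss. A large input orthogonal to $v_j$ saturates every neuron except $j$. A sequence of such inputs carries one drive along a chosen path to the output. The filter is then used only to discover neurons and to estimate weights.

### 3.3 Activation Recovery

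When the drives and weights are known, (1) is linear in the activations, so we fit them by linear programming. The filter shows that separated nonlinear features cannot cancel. It follows that every feasible solution is correct up to the symmetry $D(a)\approx0$.

### 3.4 Organization

Section 4 constructs the filter. Section 5 measures the drives, and Section 6 recovers the parameters. Section 7 proves the results of Section 2.3.

## 4 Properties of Ridge Functions

Throughout this section $M\ge N$. Call $g:\mathbb R\to\mathbb R$ *$M$-nonlinear* if its uniform distance on $[-M,M]$ from every affine function is at least $1/M$.

### 4.1 Non-degeneracy in Fourier Space

**Lemma 4.1.** Let $g$ be $M$-Lipschitz and $M$-nonlinear, and let $\Lambda\ge M^{20}$. There is an $\omega$ with $\Lambda^{-1/2}\le|\omega|\le\Lambda^2$ such that
$$\big|\mathbb E_{t\sim\mathcal N(0,\Lambda^2)}\,g'(t)e^{-\mathrm i\omega t}\big|\ge\Lambda^{-2}.$$

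*Proof.* At some $b\in(-M,M)$, the function $g$ differs by at least $1/M$ from its chord over $[-M,M]$. The difference equals $\int\chi g'$, where
$$\chi=\tfrac{M-b}{2M}\mathbf 1_{[-M,b]}-\tfrac{M+b}{2M}\mathbf 1_{(b,M]}.$$
Write $\hat\chi(\omega)=\int\chi(t)e^{-\mathrm i\omega t}dt$. We have $|\chi|\le1$ and $\int\chi=0$, and $\chi$ has total variation $2$. Hence $|\hat\chi(\omega)|\le\min(M^2|\omega|,2/|\omega|)$.

Let $G(t)=g'(t)e^{-t^2/(2\Lambda^2)}$. Then $|\int\chi G|\ge1/M-M^4/\Lambda^2\ge1/(2M)$. Plancherel's theorem gives $\int|\hat G||\hat\chi|\ge\pi/M$ and $\|\hat G\|_2\le4M\sqrt\Lambda$.

By Cauchy–Schwarz, the range $|\omega|<\Lambda^{-1/2}$ contributes at most $4M^3\Lambda^{-1/4}$ to this integral, and $|\omega|>\Lambda^2$ contributes at most $12M\Lambda^{-1/2}$. So the remaining band contributes at least $1/M$. The integral of $|\hat\chi|$ over the band is at most $10\ln\Lambda$. Thus $|\hat G(\omega)|\ge1/(10M\ln\Lambda)$ somewhere in the band. The expectation in the lemma equals $\hat G(\omega)/(\sqrt{2\pi}\Lambda)$. ∎

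### 4.2 Filtering in a Random Plane

**Claim 4.2.** Let $E$ be a uniformly random two-dimensional subspace, and let $u_j$ be the projection of $v_j$ onto $E$. With probability at least $1-1/N$, every pair $u_i,u_j$ with $i\neq j$ spans a parallelogram of area at least $N^{-7}$. All norms $\|u_j\|$ and all sines of pairwise angles are then at least $N^{-7}$.

*Proof.* If $n=1$, add a dummy vector orthogonal to $v_1$. Let $E$ be spanned by standard Gaussian vectors $g_1,g_2$. The absolute determinant of $[g_1\;g_2]^\top[v_i\;v_j]$ is the product of the areas spanned by $g_1,g_2$ and by $u_i,u_j$.

It is also distributed as $\sin\angle(v_i,v_j)$ times the absolute determinant of a standard $2\times2$ Gaussian matrix, which is exponential with mean $1$. So it is at least $\gamma N^{-3}$ for all pairs, except with probability $1/(2N)$. By Markov's inequality, $\|g_1\|\|g_2\|\le2N^2$ except with probability $1/(2N)$. ∎

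Fix such a plane. The algorithms of Theorems 2.2 and 2.3 use no other randomness.

**Definition 4.3.** Let $x$ be a centered Gaussian vector in $E$ with covariance $\ell^2I_E$, where $\ell=M^{50}$. For $\xi\in E$ and $p\in\mathbb R^d$, put
$$T_\xi f(p)=\mathbb E\,f(p+x)e^{-\mathrm i\xi^\top x}.$$

If $f(x)=\sum_jg_j(v_j^\top x+z_j)$, then
$$T_\xi f(p)=\sum_j\psi_{j,\xi}(v_j^\top p+z_j),\qquad \psi_{j,\xi}(s)=\mathbb E\,g_j(s+v_j^\top x)e^{-\mathrm i\xi^\top x}.\tag{2}$$
The *owner* of $\xi$ is the index $j$ whose line $\mathbb Ru_j$ is closest to $\xi$, with ties broken arbitrarily. Let $\Xi$ be an $M^{-152}$-net, of size $M^{O(1)}$, in the annulus $\{\xi\in E:M^{-32}\le\|\xi\|\le M^{100}\}$.

**Lemma 4.4 (Isolating a Feature).** Let the $g_j$ be $M$-Lipschitz with $g_j(0)=0$.

1. For all $j$ and $\xi\in\Xi$, we have $|\psi_{j,\xi}'|\le M$ and $|\psi_{j,\xi}''|\le M^{110}$.
2. If $j$ does not own $\xi\in\Xi$, then $|\psi_{j,\xi}(s)|\le e^{-M^9}(1+|s|)$ and $|\psi'_{j,\xi}|\le e^{-M^9}$.
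3. If $g_j$ is $M$-nonlinear, then $j$ owns some $\xi\in\Xi$ with $|\psi_{j,\xi}'(0)|\ge M^{-101}$.

*Proof.* Write $\xi=\omega u_j+\xi_\perp$ with $\xi_\perp\perp u_j$, and let $\Lambda=\ell\|u_j\|\in[M^{43},M^{50}]$. Since $v_j^\top x$ and $\xi_\perp^\top x$ are independent,
$$\psi_{j,\xi}(s)=e^{-\ell^2\|\xi_\perp\|^2/2}\;\mathbb E_{t\sim\mathcal N(0,\Lambda^2)}\,g_j(s+t)e^{-\mathrm i\omega t}.$$
The first derivative replaces $g_j$ by $g_j'$. The second also inserts the factor $t/\Lambda^2+\mathrm i\omega$. As $|\omega|\le M^{107}$, this proves the first part.

If $j$ is not the owner, then $\|\xi_\perp\|\ge\|\xi\|M^{-7}/2$, so $\ell\|\xi_\perp\|\ge M^{11}/2$. The expectation is at most $M(|s|+\ell)$ in modulus, and its derivative is at most $M$. This proves the second part.

For the third, take $\omega$ from Lemma 4.1. The point $\xi=\omega u_j$ lies in the annulus and has $|\psi'_{j,\xi}(0)|\ge M^{-100}$. Since $\psi'_{j,\xi}(0)$ is $M\ell$-Lipschitz in $\xi$, the nearest net point satisfies the required bound. By the second part, $j$ owns that point. ∎

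**Claim 4.5.** Suppose $f$ is $2M^2$-Lipschitz and can be evaluated to within $\eta$ on $p+\{x\in E:\|x\|\le M^{100}\}$, where $\eta\ge e^{-M^8}(1+|f(p)|)$. Then for $\xi\in\Xi$ we can compute $T_\xi f(p)$ to within $2\eta$ using $\operatorname{poly}(M,1/\eta)$ evaluations.

*Proof.* The Gaussian tail outside the disc contributes at most $e^{-M^9}(1+|f(p)|)$. Divide the disc into cells of diameter at most $\eta/(4M^2)$, and replace $f$ on each cell by one evaluation. Then integrate the known kernel, whose $L^1$ norm is $1$. ∎

**Corollary 4.6 (No Cancellation).** Let the $g_j$ be as in Lemma 4.4, and put $f(x)=\sum_jg_j(v_j^\top x)$. Suppose $|f|\le M^{-400}$ on $\{x\in E:\|x\|\le M^{100}+1\}$. Then no $g_j$ is $M$-nonlinear.

*Proof.* Suppose $g_j$ is, and take $\xi$ from Lemma 4.4(3). Let $F(t)=T_\xi f(tu_j/\|u_j\|)$. Then $|F'(0)|\ge M^{-109}$ and $|F''|\le M^{111}$, so $|F(M^{-220})-F(0)|\ge M^{-329}/2$. But the hypothesis and the Gaussian tail bound give $|F|\le2M^{-400}$ on $[0,1]$. ∎

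## 5 Reading the Hidden State

The goal of this section is Lemma 5.6, which gives access to every drive. We use the filter with $M=N$, and $\psi_{j,\xi}$ now refers to $g_j=\sigma_j$.

Define the *size* of a word by $|\emptyset|=0$ and $|Xx|=nL(|X|+\|x\|)$. All drives vanish on words of zeros. By induction on (1), words of equal length satisfy
$$|z_k(X)-z_k(X')|\le|X-X'|.\tag{3}$$

**Definition 5.1.** Neuron $j$ is *found* once we have fixed a unit vector $\tilde v_j$ with $\|\tilde v_j-v_j\|\le N^{-40}$, after relabeling. We then put $\lambda_j=1/(v_j^\top\tilde v_j)\in[1,1+N^{-80}]$. Put $\lambda_0=1$. An *$\eta$-readout* for $k$ is a procedure that takes $X$ and returns $\lambda_kz_k(X)$ to within $\eta$.

### 5.1 Finding Neurons

**Lemma 5.2 (Scanning).** Suppose we have an $N^{-500}$-readout for $k$ on words of size at most $N^{110}$. Using $N^{O(1)}$ calls on words of length one, we can compute for each $\xi\in\Xi$ a vector $\Gamma_k(\xi)$ such that
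$$\big\|\Gamma_k(\xi)-\lambda_kW_{kj}\,\psi_{j,\xi}'(0)\,v_j\big\|\le N^{-150},\tag{4}$$
where $j$ owns $\xi$.

Call $\xi$ *bright* for $k$ if $\|\Gamma_k(\xi)\|\ge N^{-104}$. We can find the owner of every bright frequency. Every $j$ with $|W_{kj}|\ge N^{-2}$ owns a bright frequency.

*Proof.* Apply Claim 4.5 to $f(x)=\lambda_kz_k(x)$, and estimate $\nabla T_\xi f(0)$ by difference quotients with step $N^{-300}$. By Lemma 4.4(1), the error in each coordinate is at most $N^{-189}+4N^{-200}$. Equation (2) and Lemma 4.4(2) now give (4).

If $\xi$ is bright, normalize the larger of the real and imaginary parts of $\Gamma_k(\xi)$. The result is within $4N^{-46}$ of $\pm v_j$. By separation, we can tell whether this neuron was found before, in which case we keep the old estimate. The last assertion follows from Lemma 4.4(3). ∎

### 5.2 General Activations

**Lemma 5.3 (Measuring a Drive).** Let $B\ge N^{110}$ and $\eta\le N^{-500}$, with $B/\eta\le e^{N^4}$. Suppose $k$ has an $\eta$-readout on words of size at most $N^3B$, and $j$ owns a frequency $\xi$ that is bright for $k$.

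Then $j$ has an $N^{110}\eta$-readout on words of size at most $B$. It makes $\operatorname{poly}(N,B,1/\eta)$ calls to the readout for $k$, on words at most one step longer.

*Proof.* Using $\tilde v_j^\top\Gamma_k(\xi)$, choose $\Psi$ to be the real or imaginary part of $\pm\lambda_kW_{kj}\psi_{j,\xi}$ so that $\Psi'(0)\ge N^{-105}$. Put $\rho=N^{-216}$. By Lemma 4.4(1),
$$N^{-106}\le\Psi'\le2N\quad\text{on }[-\rho,\rho].$$

For $|X|\le B$ and $|s|\le2B$, filter the function $x\mapsto\lambda_kz_k(Xx)$ at $p=-s\tilde v_j$, and take the same signed part. All words used have size at most $N^2(3B+N^{100})\le N^3B$. By (1), (2), Lemma 4.4(2) and Claim 4.5, the result $Q(X,s)$ satisfies
$$\big|Q(X,s)-\Psi\big(z_j(X)-s/\lambda_j\big)\big|\le3\eta .$$
In particular, $Q(\emptyset,0)$ estimates $\Psi(0)$.

Suppose we know $s_0$ within $\rho/2$ of $\lambda_jz_j(X)$. Choose $s$ to minimize $|Q(X,s)-Q(\emptyset,0)|$ over a grid of mesh $\eta/N^2$ in $[s_0-\rho/2,s_0+\rho/2]$. The grid point nearest $\lambda_jz_j(X)$ gives a value of at most $7\eta$. Hence
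$$|\Psi(z_j(X)-s/\lambda_j)-\Psi(0)|\le13\eta.$$
The argument of $\Psi$ lies in $[-\rho,\rho]$, so $|s-\lambda_jz_j(X)|\le26N^{106}\eta\le N^{110}\eta\le\rho/4$.

To supply $s_0$, apply this step in turn to the words $(m/J)X$ for $m=0,\dots,J$, where $J=\lceil8B/\rho\rceil$. The first has drive $0$. By (3), $\lambda_jz_j$ changes by at most $\rho/4$ between consecutive words. Each answer is therefore a valid starting point for the next word. ∎

### 5.3 Sigmoidal Activations

In this subsection Assumption 3 holds, so every drive is at most $N^2$ in absolute value. Set $\eta=N^{-510}$, and take the noise bound to be $\varepsilon=\eta/(20N)$. Put $\alpha_q=\eta-4q\varepsilon$, which exceeds $4\varepsilon$ for $q\le N$.

For a found neuron $j$, let $p_j\in E$ be orthogonal to $\tilde v_j$ with $\|p_j\|=N^{20}$. Then $|v_j^\top p_j|\le1$. The area bound in Claim 4.2 gives $|v_i^\top p_j|\ge N^{13}-1$ for $i\ne j$.

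Thus an input $p_j-s\tilde v_j$ with $|s|\le N^3$ puts every other neuron within $e^{-N^9}$ of a limiting value that is independent of $s$ and of the past. So there are constants $b_{kj}$, with $|b_{kj}|\le(n-1)L$, such that for every $X$,
$$\Big|z_k\big(X(p_j-s\tilde v_j)\big)-b_{kj}-W_{kj}\sigma_j\Big(v_j^\top p_j+\tfrac{\lambda_jz_j(X)-s}{\lambda_j}\Big)\Big|\le ne^{-N^9}.\tag{5}$$

**Definition 5.4.** A *comparator of level $q\le N$* for $k$ is a one-query procedure $Q(X,s)$, defined for $|s|\le N^3$, with two properties.

- For some monotone $(2L)^q$-Lipschitz function $\Psi$ and all $X,s$,
$$|Q(X,s)-\Psi(\lambda_kz_k(X)-s)|\le\varepsilon+qe^{-N^8}\le2\varepsilon.$$
- For known $u^-<u^+$ in $[-N^2,N^2]$, we have observed $Q(\emptyset,-u^-)\le-\alpha_q$ and $Q(\emptyset,-u^+)\ge\alpha_q$.

Its *width* is $u^+-u^-$.

By monotonicity, $\Psi\le-\alpha_q+2\varepsilon$ on $(-\infty,u^-]$ and $\Psi\ge\alpha_q-2\varepsilon$ on $[u^+,\infty)$. On these ranges $Q$ has the sign of $\Psi$. Bisection on $s$ therefore turns a comparator of width $w$ into a $(w+\eta)$-readout on all words.

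The oracle's answer minus $s$ is a comparator of level $0$ for the output, with $u^\pm=\pm2\eta$.

**Lemma 5.5.** Suppose $k$ has a comparator of level $q<N$ and width $w\le N^{-3}$, and $j$ is found. A polynomial-time search either fails or returns a comparator of level $q+1$ for $j$. If the edge from $j$ to $k$ has gain $g\ge\gamma$, it returns one of width at most $\lambda_jw/g+2\eta$.

*Proof.* For $s_0\in\eta\mathbb Z\cap[-N^3,N^3]$ and each sign, consider
$$Q_{\mathrm{new}}(X,s)=\pm Q\big(X(p_j-s\tilde v_j),\,s_0\big).$$
By (5), it has the first property of Definition 5.4, with the monotone function $\pm\Psi\circ\phi$, where
$$\phi(u)=\lambda_k\big(b_{kj}+W_{kj}\sigma_j(v_j^\top p_j+u/\lambda_j)\big)-s_0.$$
Indeed, the additional error is at most $(2L)^q\cdot2ne^{-N^9}\le e^{-N^8}$. Test the second property for every candidate and every pair of endpoints in $\eta\mathbb Z\cap[-N^2,N^2]$. Return the narrowest that passes.

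Now suppose $g\ge\gamma$. On some interval $I\subset[-N^2/2,N^2/2]$ of length $\lambda_j\gamma$, we have $|\phi'|\ge g/\lambda_j$. So $\phi(I)$ has length at least $\gamma^2\ge w+\eta$, and some permitted $s_0$ gives $[u^-,u^+]\subset\phi(I)$.

The preimage of $[u^-,u^+]$ in $I$ has length at most $\lambda_jw/g$. Round its endpoints outward to $\eta\mathbb Z$. At the rounded endpoints, $\Psi\circ\phi$ has opposite signs and absolute value at least $\alpha_q-2\varepsilon$. The observed values have the same signs and absolute value at least $\alpha_q-4\varepsilon=\alpha_{q+1}$. One of the two signs therefore passes the test. ∎

### 5.4 Reading Every Drive

**Lemma 5.6.** Under Assumption 1, we can find all neurons and construct $N^{-500}$-readouts for all indices, on words of size at most $N^{110}$, in either of these cases.

1. Assumption 2 holds and $\varepsilon\le N^{-500-110r}$. The construction and each call cost $N^{O(r^2)}$. A call extends its word by at most $r$ steps.
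2. Assumption 3 holds and $\varepsilon\le N^{-512}$. The construction and each call cost $N^{O(1)}$.

*Proof.* In the first case, put $B_q=N^{110+3(r-q)}$ and $\eta_q=N^{-500-110(r-q)}$. The oracle is an $\eta_0$-readout for index $0$, which we assign to round $0$.

In round $q=1,\dots,r$, scan the indices from round $q-1$. Lemma 5.3 gives each newly found neuron an $\eta_q$-readout on words of size at most $B_q$. By Lemma 5.2 and induction along the paths of Assumption 2, every neuron is found by round $r$. Each level multiplies the cost of a call by $N^{O(r)}$.

In the second case, proceed through levels $q=0,\dots,N-1$. Scan each index that has a comparator of level $q$ and width at most $N^3\eta$. Apply Lemma 5.5 to that index and each found neuron. For each neuron, keep the narrowest comparator of level $q+1$.

Follow a path from Assumption 3 backward from the output. Its weights have absolute value at least $\gamma/L\ge N^{-2}$, so scanning one vertex finds the next. The widths along the path satisfy $w_0=4\eta$ and
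$$w_{q+1}\le(1+N^{-80})\,w_q/g_{q+1}+2\eta,$$
where $g_1,g_2,\dots$ are the gains. Every consecutive product of gains is at least $\gamma$. By induction,
$$w_q\le2(4+2q)\eta/\gamma\le N^3\eta.$$
So every neuron obtains a readout with error at most $(N^3+1)\eta\le N^{-500}$. ∎

## 6 Parameter Recovery

Set $M_1=N^4$, $M_2=M_1^{500}$ and $M_3=M_2^{20}$. Section 5 uses $N$ only as an upper bound, so we run it with $M_3$ in place of $N$.

### 6.1 Recovering the Weights

**Lemma 6.1.** Using $N^{O(1)}$ calls to the readouts, we can estimate all weights to within $M_3^{-40}$, after relabeling.

*Proof.* The $\tilde v_j$ already have this accuracy. Let $\xi$ be the frequency at which $j$ was found, so that $|\psi'_{j,\xi}(0)|\ge M_3^{-105}$. By (4), for every $k$,
$$\tilde v_j^\top\Gamma_k(\xi)=\psi_{j,\xi}'(0)\big(W_{kj}+O(M_3^{-45})\big).$$
Divide these numbers by the one of largest modulus and take real parts. Since $\max_k|W_{kj}|=1$, this gives column $j$ of $\overline W$ up to sign and error $O(M_3^{-45})$. Relabeling absorbs the sign without changing any drive. ∎

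### 6.2 Recovering the Activations

Let $\beta=M_2^{-500}$. Let $\mathcal X$ consist of the standard basis of $\mathbb R^d$ and a $\beta$-net of the disc $\mathcal D=\{x\in E:\|x\|\le M_2^{100}+1\}$. For $x\in\mathcal X$, obtain readouts $\tilde z_k(x)$ and $\tilde z_k(x,0)$ on the words $(x)$ and $(x,0)$.

We seek $L$-Lipschitz functions $\tilde\sigma_j$ with $\tilde\sigma_j(0)=0$. They are linear between consecutive multiples of $\beta$ and constant on each side of $[-M_2^{101},M_2^{101}]$. For all $0\le k\le n$ and $x\in\mathcal X$ we require
$$\Big|\sum_j\widetilde W_{kj}\tilde\sigma_j(\tilde v_j^\top x)-\tilde z_k(x)\Big|\le N^3\beta,\qquad
\Big|\sum_j\widetilde W_{kj}\tilde\sigma_j(\tilde z_j(x))-\tilde z_k(x,0)\Big|\le N^3\beta.\tag{6}$$
Under Assumption 3 we also require $|\tilde\sigma_j|\le L$. This is a linear program of polynomial size in the values at the knots.

**Lemma 6.2.** The program is feasible, and every solution $\delta$-recovers the network. Under Assumption 3 it does so with $a=0$.

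*Proof.* All arguments in (6) have absolute value at most $M_2^{101}$. The weights and drives are known to within $M_2^{-800}$. Replacing them by their true values therefore changes each expression by at most $\beta$. The interpolant of $\sigma_j$ has error at most $L\beta$, so by (1) the interpolants are feasible.

Take any solution and put $\Delta_j=\sigma_j-\tilde\sigma_j$. By (1), (6) and Lipschitz continuity, for all $k$ and all $x\in\mathcal D\cup\mathcal X$,
$$\Big|\sum_jW_{kj}\Delta_j(v_j^\top x)\Big|\le N^5\beta,\qquad\Big|\sum_jW_{kj}\Delta_j(z_j(x))\Big|\le N^5\beta.\tag{7}$$

*The differences are nearly linear.* For each $j$, choose $k$ with $|W_{kj}|=1$. Apply Corollary 4.6 with $M=M_2$ to the first sum in (7). Since $\Delta_j(0)=0$, there is a slope $a_j$ with
$$|\Delta_j(s)-a_js|\le2/M_2\qquad\text{for }|s|\le M_2.\tag{8}$$
In particular, $|a_j|\le3L$.

*The slopes are nearly a symmetry.* Substitute (8) into the first sum in (7) at the standard basis vectors. This bounds every entry of $\overline W\operatorname{diag}(a)V$ by $2n/M_2+N^5\beta\le\delta$.

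Now let $H=\overline W\operatorname{diag}(a)W$. For $x\in E$ with $\|x\|\le M_1^{100}+1$, we have $|z_j(x)|\le M_2$. By (1), (8) and the second sum in (7),
$$\Big|\sum_iH_{ki}\,\sigma_i(v_i^\top x)\Big|=\Big|\sum_jW_{kj}a_jz_j(x)\Big|\le2n/M_2+N^5\beta\le M_1^{-400}.$$
The functions $H_{ki}\sigma_i$ have Lipschitz constant at most $3nL^2\le M_1$. By Corollary 4.6, none is $M_1$-nonlinear. Assumption 1 then gives $|H_{ki}|\gamma\le1/M_1$, so $|H_{ki}|\le\delta$. This bounds every entry of $D(a)$.

Finally, under Assumption 3 we have $|\Delta_j|\le2L$. Taking $s=M_2$ in (8) gives $|a_j|\le3L/M_2$. Hence $|\Delta_j|\le\delta$ on $[-R,R]$, and we may take $a=0$. ∎

## 7 Putting Everything Together

### 7.1 Proofs of the Main Theorems

*Proof of Theorems 2.2 and 2.3.* Draw the plane of Claim 4.2. Apply Lemma 5.6 with $M_3=N^{O(1)}$ in place of $N$, followed by Lemmas 6.1 and 6.2. The last two steps make polynomially many calls to the readouts, on words of length at most two. The bounds on noise, time and word length follow from Lemma 5.6. ∎

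*Proof of Corollary 2.5.* Sufficiency was shown in Section 2.1. Conversely, two such networks satisfy Assumptions 1 and 2 for common parameters, and $R$ may be increased freely. The algorithm needs only an upper bound on $n$. When run on their common input-output map, it $\delta$-recovers both with positive probability.

The networks therefore have the same number of neurons. After relabeling, their weights differ by at most $2\delta$. Their activations differ on $[-R,R]$ by linear functions, up to error $2\delta$. The slopes $a$ are bounded and satisfy $D(a)=O(\delta)$, with a constant depending only on the networks. Let $\delta\to0$ and $R\to\infty$ along a sequence on which the relabeling is fixed and the slopes converge. ∎

### 7.2 Removing Resets

*Proof of Corollary 2.4.* We first choose a constant input $x^*$ for which $z\mapsto W\sigma(Vx^*+z)$ is a contraction. For a contractive network, take $x^*=0$.

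For a sigmoidal network, take $x^*=N^{10}g$ with $g$ standard Gaussian. With probability at least $1-2/N$, we have $\|x^*\|\le N^{11}$ and $|v_j^\top x^*|\ge N^8$ for all $j$. After one step the drives remain in the box $\|z\|_\infty\le nL$. The decay of $\sigma_j'$ makes the map a $\frac12$-contraction on this box.

In both cases let $z^*$ be the fixed point, and put $u^*=Vx^*+z^*$. Then $\|u^*\|_\infty\le N^{O(1)}$. The centered network has activations
$$s\mapsto\sigma_j(u_j^*+s)-\sigma_j(u_j^*).$$
It satisfies the original assumptions with $2L$ and $R+\|u^*\|_\infty$ in place of $L$ and $R$.

Our queries have length at most $N^{O(1)}$, so they amplify an error in the starting drive by at most $\exp(N^{O(1)})$. Holding the input at $x^*$ for polynomially many steps therefore simulates a reset to the required accuracy. It also lets us measure the equilibrium output. Averaging repeated queries controls the independent noise, by Chebyshev's inequality and a union bound. This proves both recovery statements.

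It remains to prove the prediction guarantee. Work in centered coordinates, and let $z_t,\tilde z_t\in\mathbb R^n$ be the true and learned recurrent drives at time $t$. Contraction gives $\|z_t\|_\infty\le R/\gamma^2$. Run the algorithm with range $R'=R/\gamma^2+R+1$ and accuracy $\delta'$.

Suppose $\|\tilde z_s-z_s\|_*\le1$ for $s\le t$. Then $\tilde u=\widetilde Vx_{t+1}+\widetilde W\tilde h_t$ has entries bounded by $R'$, and $\tilde h_t$ has entries bounded by $LR'$. By Definition 2.1, the learned drives at time $t+1$, including the output, differ from
$$\overline W\sigma(\tilde u)-D(a)\begin{pmatrix}x_{t+1}\\ \tilde h_t\end{pmatrix}$$
by at most $N^{O(1)}\delta'$. The second term is itself at most $N^{O(1)}\delta'$. Therefore
$$\|\tilde z_{t+1}-z_{t+1}\|_*\le(1-\gamma)\|\tilde z_t-z_t\|_*+N^{O(1)}\delta'.$$
By induction, the errors in the drives and outputs remain at most $N^{O(1)}\delta'$ for all time. A sufficiently small inverse polynomial $\delta'$ makes them at most $\delta$. ∎

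### 7.3 Necessity of the Assumptions

*Proof of Proposition 2.6.* For the first part, let $W=0$. For $j=0,\dots,m$, use the input weight $b_j=1+j/(4m)$ and the output weight $1\pm e_j/2$, where $e_j=(-1)^j\binom mj/\binom m{m/2}$. The sign distinguishes the two networks, whose middle output weights differ by $1$.

The difference of their outputs is bounded by an $m$th finite difference of $b\mapsto\tanh(bx)$ with step $1/(4m)$. For $|t|\le|s|$,
$$|\tanh(s+\mathrm it)|^2=\frac{\cosh2s-\cos2t}{\cosh2s+\cos2t}\le4.$$
Cauchy's estimate on discs of radius $1/2$ bounds the $m$th derivative in $b\in[1,2]$ by $2\cdot2^mm!$, uniformly in real $x$. So the outputs differ by at most $2\cdot2^mm!/(4m)^m\le2^{1-m}$.

For the second part, let $\gamma\le\min(1/4,1/r)$, and take $r$ neurons whose input vectors lie on equally spaced lines in $\mathbb R^2$. Connect them in a chain with $W_{j-1,j}=1$, and let $\sigma_j(s)=2\gamma\min(|s|,1)$. Obtain a second network by doubling $\sigma_r$.

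Both networks satisfy Assumptions 1 and 2 with $L=R=1$. No network $\delta$-recovers both when $\delta=\gamma/10$. Yet their outputs differ by at most $(2\gamma)^r$ on every word. Since we may take $N=O(1/\gamma)$, noise of size $N^{-\Omega(r)}$ makes them indistinguishable. ∎
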